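# The Price of Combinations and of Modularity in Market Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A logarithmic market scoring rule on all combinations of base variables needs no more subsidy than separate base markets, but it can charge more for a portfolio of base bets. Suppose a rule must, at all prices, match separate logarithmic markets on every event and on every portfolio involving $m$ base variables. For $N$ base variables that open independent and identically distributed, the least subsidy approaches $2-1/m$ times the base subsidy as $N$ grows. A logarithmic rule needs $m$ times. If no bet on $A$ given $B$ may move the probability of $B$ by more than $(1-c)c^{c/(1-c)}$, the least factor is asymptotic to $cm$, for fixed $0<c<1$ and $1\ll m\ll N$. For any opening distribution, giving every event depth while keeping the depth of existing markets costs as much as running a logarithmic rule beside them, up to terms logarithmic in the opening entropy and in the number of existing securities.

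## Introduction

At first sight, combinations are free. A logarithmic market scoring rule on all combinations of some base variables needs a subsidy proportional to their joint entropy, which is at most the sum of their separate entropies (Hanson, 2002, 2003). The same rule is modular, in that a bet on $A$ given $B$ leaves the price of $B$ alone, and Hanson (2002) showed that no other smooth rule has this property. Its subsidy remains a benchmark for newer designs (Moshrefi, Rana, & Viswanath, 2026).

On closer inspection, some traders pay for the combinations. Hanson's comparison holds the liquidity parameter fixed. This protects a trader who bets on one base variable, but not a trader who bets on two. Suppose the market has come to believe that it rains in one town almost exactly when it rains in the next. A trader now buys a few shares of rain in each town. In separate markets, each purchase moves only its own price. In the combinatorial market each purchase moves both prices, and she faces twice the price impact.

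This paper asks whether a better rule could keep such traders whole at no extra cost. It cannot. When many base variables open independent and identically distributed, protecting all portfolios on $m$ of them multiplies the least subsidy by $2-1/m$ in the limit. Hanson's result is the case $m=1$. Protecting portfolios on two variables already costs half as much again, and protecting all portfolios doubles the cost. The doubling reflects a general fact. For any opening distribution and any existing markets, there is almost no cheaper way to add depth on all combinations than to subsidize a second market beside the first.

The cheap rules are not modular, and the logarithmic rule needs a factor $m$ to do the same job. One might hope that a nearly modular rule would be nearly as cheap as the cheapest. We find the tradeoff between the two, which is asymptotically exact when $m$ is large but small relative to the number of variables. For example, to save half of the logarithmic rule's subsidy one must let a bet on $A$ given $B$ move the price of $B$ by 25 percentage points, and this is enough. Hanson's uniqueness theorem concerns the endpoint of this curve.

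Earlier lower bounds relate the loss of a market maker to a minimum level of liquidity (Chen & Pennock, 2007; Abernethy, Chen, & Vaughan, 2013). For equally likely outcomes, the leading entropy term in such a bound also follows from lower bounds on learning from experts (Cesa-Bianchi et al., 1997; Chen & Vaughan, 2010). These results do not consider existing markets whose depth must be kept, or limits on the side effects of conditional bets.

The rules we construct are parallel logarithmic markets with arbitrage removed, a design developed by Dudík, Lahaie, and Pennock (2012) and Dudík, Wang, Pennock, and Rothschild (2021). Bhaskara, Frongillo, Lindgren, and Papireddygari (2023) give a general theory of parallel market makers, and argue that liquidity must be compared in every direction of trade. What is new here is the choice of the parallel markets, and the lower bounds showing that no other rule does much better. Our rules, like Hanson's, set prices as a function of their inventory, and we do not address computation.

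We begin with notation and with the meaning of depth, and then turn to costs and to modularity.

## Scoring Rules and Market Makers

Let there be $N$ base variables, each with $V\ge2$ values. An outcome is $i=(v_1,\dots,v_N)$, so there are $I=V^N$ outcomes. Events are sets of outcomes, and $\bar A$ is the complement of $A$. The market opens at a distribution $\pi$ with all $\pi_i>0$.

We write $H$ for entropy and $\mathrm{KL}(q,p)=\sum_i q_i\ln(q_i/p_i)$ for divergence. A subscript $n$ or $T$ applies these to the marginals on the variable $n$ or on the set of variables $T$. For two binary distributions we write $\mathrm{kl}$. We say that $\pi$ is *i.i.d.* if it is the product of $N$ copies of one distribution, whose entropy we call $h$. That distribution is held fixed when $N$ grows. *Fair coins* are the uniform case with $V=2$.

A strictly proper scoring rule $s$ is summarized by the expected gain $G(p)=\sum_i p_i(s_i(p)-s_i(\pi))$ from moving the report from $\pi$ to a true belief $p$ (Savage, 1971). Accordingly, a *rule* will be any continuous, strictly convex function $G$ on the probability simplex whose minimum is $G(\pi)=0$.

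The equivalent market maker (Abernethy et al., 2013) has the cost function

$$C(x)=\max_p\,\big[p\cdot x-G(p)\big].\tag{1}$$

Here $x_i$ is the amount owed to traders in outcome $i$, and a trade from $x$ to $x'$ costs $C(x')-C(x)$. The prices $p(x)$ are the unique maximizer in (1). Every strictly positive distribution is the price vector of some state $x$. A trader with beliefs $q$ who finds the market in state $x$ can expect a profit of

$$D(q,x)=G(q)-q\cdot x+C(x).\tag{2}$$

We measure the *cost* of a rule as Hanson does, by the expected payment when traders end up learning the outcome:

$$K(G)=\sum_i\pi_i\,G(1_i),$$

where $1_i$ is the distribution certain of $i$. The worst-case loss is $\max_iG(1_i)$, so our lower bounds apply to it as well.

The logarithmic rule with parameter $b$ is $G(p)=b\,\mathrm{KL}(p,\pi)$. More generally, take weights $w_T\ge0$, with positive weight on the set of all variables, and run a logarithmic market on each set $T$ in parallel. Prices then stay strictly positive, and the first order condition for (1) gives

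$$G(p)=\sum_Tw_T\mathrm{KL}_T(p,\pi),\qquad D(q,x)=\sum_Tw_T\mathrm{KL}_T(q,p(x)),\qquad K(G)=\sum_Tw_TH_T(\pi).\tag{3}$$

Separate base markets with parameter $b$ cost $b\sum_nH_n(\pi)$. We call this the *base subsidy*.

## Depth of Market Scoring Rules

Any rule can be made cheap by making it thin, so a cost comparison has to say what traders are promised. Fix $b>0$. A rule has *event depth* if, for all beliefs $q$, states $x$, and events $A$,

$$D(q,x)\ \ge\ b\,\mathrm{kl}\big(q(A),\,p(x)(A)\big).\tag{4}$$

That is, each combination is served at least as well as by a logarithmic market of its own at the same price. A rule has *$m$-variable depth*, where $1\le m\le N$, if for all $q$, all $x$, and all sets $M$ of at most $m$ variables,

$$D(q,x)\ \ge\ b\sum_{n\in M}\mathrm{KL}_n\big(q,p(x)\big).\tag{5}$$

The right side is what the trader could earn in the separate markets for these variables, at the same base prices.

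These conditions can also be read without reference to beliefs. We have $C(x+u)-C(x)=\max_q[q\cdot u-D(q,x)]$, and the profit in a logarithmic market is the convex conjugate of its cost. So (5) holds exactly when no portfolio of bets on $m$ base variables ever costs more than it would in separate markets at the same base prices.

Divergence cannot increase under marginalization. The logarithmic rule with parameter $b$ therefore has event depth and 1-variable depth, and this is the sense in which its combinations are free. But if $m$ variables are almost perfectly correlated under both $q$ and $p$, their $m$ marginal divergences can each nearly equal the joint one. A logarithmic rule thus has $m$-variable depth exactly when its parameter is at least $mb$.

## Costs of Deep Market Scoring Rules

A cheaper way to get $m$-variable depth is to keep most of the base markets open beside the combinatorial one:

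$$G(p)=b\,\mathrm{KL}(p,\pi)+\Big(1-\frac1m\Big)b\sum_n\mathrm{KL}_n(p,\pi).\tag{6}$$

The joint divergence is at least the average of any $m$ marginal divergences, so by (3) this rule satisfies both (4) and (5). For independent variables it costs $2-1/m$ times the base subsidy.

This looks wasteful, since it pays twice for the same facts. Yet traders can make any rule pay twice. Divide $N$ fair coins into blocks of $m$. Let early traders reveal which coins agree within each block. They reveal $N-N/m$ bits, and must be paid for them as combinations. But they have said nothing about any single coin, and so later traders can still collect the whole base subsidy, one block at a time. Proofs are in the Appendix.

**Theorem 1** *Let $\pi$ be i.i.d. Among rules with event depth and $m$-variable depth, the least cost is $(2-1/m-o(1))\,bNh$ as $N\to\infty$, uniformly in $m$. For fair coins with $m$ dividing $N$, it is exactly $(2-1/m)\,bN\ln2$, even if event depth is required only for the events $v_n=v_{n'}$.*

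For $N$ fair coins with all base portfolios protected, the cheapest rule thus costs $2N-1$ times as much as one base market. The logarithmic rule costs $N^2$ times as much.

The doubling does not depend on independence, or on the base markets being logarithmic. Describe any existing markets in $d$ securities by a continuous convex function $G_0$, with minimum $G_0(\pi)=0$, that depends on $p$ only through the expected payoffs of those securities. Say that $G$ *keeps* $G_0$ if $G-G_0$ is convex. For differentiable rules, this says that no trader expects less from $G$ than from $G_0$ at the same prices.

We can also weaken what is promised on combinations. Say that a rule has *weak event depth $\beta$*, where $\beta>0$, if for all $q$, $x$, and $A$,

$$D(q,x)\ \ge\ 2\beta\,\big(q(A)-p(x)(A)\big)^2.\tag{7}$$

This is the profit available when each share moves the price of $A$ by $1/(4\beta)$, the fastest rate under a logarithmic rule with parameter $\beta$. By Pinsker's inequality, (4) implies (7) with $\beta=b$.

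**Theorem 2** *Let $H(\pi)>1$, and let $G_0$ describe markets in $d\ge0$ securities. Every rule $G$ that keeps $G_0$ and has weak event depth $\beta$ satisfies*

$$K(G)\ \ge\ K(G_0)+\beta\Big[H(\pi)-\ln\big((d+1)H(\pi)\big)-2\Big].$$

*The rule $G_0(p)+\beta\,\mathrm{KL}(p,\pi)$ meets both requirements, and costs $K(G_0)+\beta H(\pi)$.*

So the two subsidies add, to leading order, unless the existing securities are exponentially numerous in the entropy. The term $\ln(d+1)$ cannot be dropped. If $G_0$ is already the logarithmic rule with parameter $\beta$ on $d+1$ equally likely outcomes, no extra subsidy is needed.

## Modularity of Deep Market Scoring Rules

A *bet on $A$ given $B$* is a trade from $x$ to $x'$ with $C(x')=C(x)$ that gains a fixed amount on $A\cap B$, loses a fixed amount on $\bar A\cap B$, and changes nothing on $\bar B$. Define the *leak* of a rule as the supremum of

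$$\big|p(x')(B)-p(x)(B)\big|$$

over all states and all such bets. It lies between zero and one, and for logarithmic rules it is zero.

A small leak forces depth to spread. A bet given $B$ does not change the profit available from showing that $B$ is false. But such a bet can concentrate $B$ on outcomes that differ from those of $\bar B$ in $m$ base variables at once. Refuting $B$ then settles $m$ base bets, and must be paid accordingly. If the price of $B$ has hardly moved, refuting $B$ must have been almost as well paid, relative to its price, before the bet was made.

To measure this effect, for $0<c<1$ let

$$\lambda_c=\max_{0\le y\le1}\,(y^c-y)=(1-c)\,c^{c/(1-c)}.$$

This falls continuously from one to zero as $c$ rises. The maximum is at $y_c=c^{1/(1-c)}$, and we write $\kappa_c=-\ln(y_c(1-y_c))$.

To limit the leak cheaply we need a new rule. In (6), the depth facing a group of perfectly correlated variables grows without bound with the size of the group. We can cap it by replacing the base markets with markets on random sets of variables:

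$$G(p)=\beta\,\mathrm{KL}(p,\pi)+\gamma\,\mathbb E_T\,\mathrm{KL}_T(p,\pi),\tag{8}$$

where $T$ contains each variable independently with a small probability. A typical $T$ has little entropy, so these markets are cheap. But it meets any given $m$ variables with high probability, so they supply the depth that (5) demands.

**Theorem 3** *Fix $0<c<1$.*

*(a) For any $\pi$, every rule with $m$-variable depth and leak at most $\lambda_c$ costs at least*

$$cmb\,\big[H(\pi)-m\ln V-\ln(1+\ln I)-\kappa_c\big].$$

*(b) For any $\pi$, some rule of the form (8) has event depth, $m$-variable depth, and leak at most $\lambda_c$, and costs at most*

$$(1+cm)\,bH(\pi)+\big(1+\ln(1+cm)\big)\,b\sum_nH_n(\pi).$$

*(c) For i.i.d. $\pi$, the least cost $K^*$ of a rule with event depth, $m$-variable depth, and leak at most $\lambda_c$ satisfies, uniformly in $m$ as $N\to\infty$,*

$$\Big(1-\frac m{2N}-o(1)\Big)\,cm\ \le\ \frac{K^*}{bNh}\ \le\ cm+\ln(1+cm)+2.$$

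When $m\to\infty$ and $m/N\to0$, the two bounds in (c) agree to leading order. A leak of $\lambda_c$ then reduces the subsidy to exactly the fraction $c$ of what the logarithmic rule needs. Saving a tenth of that subsidy requires a leak of about $0.039$, saving half requires $0.25$, and saving nine tenths requires about $0.70$.

The lower bound also has force at both ends of the range of $m$. For $m=2$ and i.i.d. $\pi$, rules that attain the cost factor $3/2$ of Theorem 1 must in the limit leak at least $\lambda_{3/4}=27/256$. For $m=N$, any fixed bound on the leak below one raises the least cost from order $N$ to order $N^2$.

The lower bounds use only single bets on one event given another, and need no event depth. The rule in (b) keeps its leak below $\lambda_c$ even for an arbitrary sequence of bets that are all called off unless $B$.

## Conclusion

The logarithmic rule offers combinations at no extra subsidy as long as base traders are protected one variable at a time. This result cannot be extended even to pairs of variables, by any rule. For many i.i.d. variables, protecting portfolios on $m$ of them costs a factor $2-1/m$. For any opening distribution, fully keeping existing markets means that depth on combinations must be bought almost separately.

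Once portfolios are protected, cheapness and modularity pull in opposite directions. For i.i.d. variables and $1\ll m\ll N$, a leak of $(1-c)c^{c/(1-c)}$ buys a subsidy factor asymptotic to $cm$, and no rule does better.

Theorem 3 leaves an additive gap of $\ln(1+cm)+2$ in the cost factor, and a further gap of up to a factor of two when $m$ is comparable to $N$. We have not closed these.

## Appendix

### Preliminaries

We use Gibbs' inequality in the form $-\sum_rw_r\ln z_r\ge H(w)$, for distributions $w$ and $z$.

For a nonempty event $S$, let $p^S$ be the unique minimizer of $G$ among distributions supported on $S$, and let $\ell(S)=G(p^S)$. This is the value of knowing $S$ studied by Dudík, Frongillo, and Vaughan (2014). It is zero for the sure event, weakly rises as $S$ shrinks, and equals $G(1_i)$ for $S=\{i\}$.

Let $x^t$ be zero on $S$ and $-t$ elsewhere, and let $p^t=p(x^t)$. By (1),

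$$G(p^t)+t\,p^t(\bar S)=-C(x^t)\le\ell(S).$$

Since $G\ge0$, we have $p^t(\bar S)\to0$ as $t\to\infty$. Every limit point of $p^t$ is thus supported on $S$ and has $G\le\ell(S)$, and so equals $p^S$. It follows that, for nonempty $S'\subseteq S$,

$$p^t\to p^S,\qquad C(x^t)\to-\ell(S),\qquad D(p^{S'},x^t)\to\ell(S')-\ell(S).\tag{9}$$

If (4) holds for $A$, and $S'$ is $S\cap A$ or $S\cap\bar A$, then (9) gives

$$\ell(S')-\ell(S)\ \ge\ -b\ln p^S(S').\tag{10}$$

If (5) holds, $m$ variables each split $S$ into the same cells, and $S'$ is one of those cells, then (9) gives

$$\ell(S')-\ell(S)\ \ge\ -mb\ln p^S(S').\tag{11}$$

### Proof of Theorem 1

Rule (6) gives the upper bounds.

For fair coins, divide the variables into $N/m$ blocks of size $m$. Starting from the sure event, split successively on whether each later variable of a block equals the first variable of that block. There are $N-N/m$ such splits, and each halves every current cell. By (10) and Gibbs' inequality, each raises the average of $\ell$ over cells by at least $b\ln2$.

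Next split on the first variable of each block. All $m$ variables of that block now divide each current cell in the same way. By (11), each of these $N/m$ splits raises the average by at least $mb\ln2$. The final cells are single outcomes, so $K(G)\ge(2N-N/m)\,b\ln2$.

For general i.i.d. $\pi$, let the *type* $k=(k_1,\dots,k_V)$ of an outcome count the variables that take each value. All outcomes of type $k$ have the same probability, which we call $\pi_{[k]}$. Let $j_v=\lfloor k_v/m\rfloor$. Choose $\sum_vj_v$ disjoint blocks of $m$ variables, and fix the remaining variables so that $k_v-mj_v$ of them take the value $v$. Let $S_k$ consist of the outcomes with these fixed values that are constant on each block, with exactly $j_v$ blocks taking the value $v$. All of them have type $k$.

Any subset of $S_k$ with more than one element is split by some block, so (11) applies to it. Split repeatedly, and apply Gibbs' inequality and the chain rule for entropy to the uniform distribution on $S_k$. This gives

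$$\frac1{|S_k|}\sum_{i\in S_k}G(1_i)\ \ge\ \ell(S_k)+mb\ln|S_k|\ \ge\ -b\ln\pi_{[k]}+(m-1)\,b\ln|S_k|.$$

The second step is (10) applied to the sure event, which says $\ell(S_k)\ge-b\ln\pi(S_k)$. The same bound holds for the image of $S_k$ under any permutation of the variables. These images together cover all outcomes of type $k$ equally often. Averaging over permutations, and then over types under $\pi$, we get

$$K(G)\ \ge\ bNh+(m-1)\,b\,\mathbb E\ln|S_k|.\tag{12}$$

Let $f(k)=n\ln n-\sum_vk_v\ln k_v$, where $n=\sum_vk_v$. The logarithm of the multinomial coefficient of $k$ lies between $f(k)-V\ln(n+1)$ and $f(k)$ (Cover & Thomas, 2006, Theorem 11.1.3). The function $f$ is homogeneous of degree one. For $n\le N$, lowering one count by one lowers $f$ by at most $1+\ln N$. Since $|S_k|$ is the multinomial coefficient of $j$,

$$\ln|S_k|\ \ge\ \frac{f(mj)}m-V\ln(N+1)\ \ge\ \frac{f(k)}m-2V(1+\ln N).$$

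Also $\mathbb Ef(k)$ is at least the entropy of the outcome given its type. There are at most $(N+1)^V$ types, so this is at least $Nh-V\ln(N+1)$. Substituting in (12),

$$K(G)\ \ge\ (2-1/m)\,bNh-3(m-1)Vb\,(1+\ln N).$$

This proves the claim for $m\le\sqrt N$. For larger $m$ the rule also has $\lfloor\sqrt N\rfloor$-variable depth, which gives $K(G)\ge(2-o(1))\,bNh$. QED.

### Proof of Theorem 2

Adding the convex function $G_0$ to $\beta\,\mathrm{KL}(\cdot,\pi)$ cannot lower the profit (2) at given prices, so the last claim follows from Pinsker's inequality.

For the lower bound, let $F=G-G_0$ and $\Psi(p)=\sum_ip_iF(1_i)-F(p)$. Then $\Psi$ is continuous and concave, vanishes at each $1_i$, and has $\Psi(\pi)=K(G)-K(G_0)$. Let $\phi_i\in\mathbb R^d$ be the payoffs of the existing securities in outcome $i$.

Suppose that $p+z$ and $p-z$ are distributions, with $\sum_iz_i=0$ and $\sum_iz_i\phi_i=0$. Then $G_0$ takes the same value at $p$ and at $p\pm z$, so

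$$\Psi(p)-\frac{\Psi(p+z)+\Psi(p-z)}2\ =\ \frac{G(p+z)+G(p-z)}2-G(p)\ \ge\ \frac\beta2\Big(\sum_i|z_i|\Big)^2.\tag{13}$$

For strictly positive $p$, the inequality follows by averaging (7) over $q=p\pm z$, at a state with prices $p$ and with $A=\{i:z_i>0\}$. It extends to other $p$ by continuity.

Fix $0<\eta<1$ and let $\beta'=(1-\eta)\beta$. Let $p$ minimize $\Psi-\beta'H$ over the simplex, and call the minimum $-\Delta$. We claim that some $p_i\ge\eta/(d+1)$.

Suppose not. As in Beck and Fiala (1981), take an extreme point $u$ of the polytope of vectors, indexed by the support of $p$, that satisfy

$$|u_i|\le1,\qquad\sum_ip_iu_i=0,\qquad\sum_ip_iu_i\phi_i=0.$$

There are $d+1$ equations, so $|u_i|=1$ for all but at most $d+1$ indices. Hence $\rho=\sum_ip_i|u_i|$ exceeds $1-\eta$. Put $z_i=tp_iu_i$ for small $t>0$. The left side of (13) is then at least $\beta t^2\rho^2/2$. The same expression with $H$ in place of $\Psi$ is

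$$\frac{t^2}2\sum_ip_iu_i^2+O(t^4)\ \le\ \frac{t^2\rho}2+O(t^4).$$

Since $\beta\rho>\beta'$, the function $\Psi-\beta'H$ is smaller at one of $p\pm z$ than at $p$. This contradiction proves the claim.

So some $p_i=a\ge\eta/(d+1)$. If $a=1$ then $\Delta=0$. Otherwise write $p=a1_i+(1-a)p'$ with $p'_i=0$. Concavity gives $\Psi(p)\ge(1-a)\Psi(p')$, and the chain rule gives $H(p)\le a(1-\ln a)+(1-a)H(p')$. Therefore

$$-\Delta\ \ge\ -(1-a)\Delta-\beta'a(1-\ln a).$$

In both cases $\Delta\le\beta\,(1+\ln((d+1)/\eta))$. Now use $\Psi(\pi)\ge\beta'H(\pi)-\Delta$ with $\eta=1/H(\pi)$. QED.

### Proof of Theorem 3

For the lower bounds, assume $m$-variable depth and a leak of at most $\lambda=\lambda_c$. Write $y=y_c$, so that $y+\lambda=y^c$.

*One step.* Suppose that the variables in a set $M$ of size $m'$, with $1\le m'\le m$, take constant values $a_n$ on $S$. We show that for every nonempty $S'\subseteq S$,

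$$\ell(S')-\ell(S)\ \ge\ -m'b\,\ln\big(p^S(S')+\lambda\big).\tag{14}$$

Let $B$ be the complement of $S'$, and let $A$ be the event that $v_n\ne a_n$ for every $n\in M$. Then $A$ is nonempty and disjoint from $S$, so $A\subseteq B$. Starting from the state $x^t$ of (9), form $x'$ by subtracting $t$ on $\bar A\cap B$ and adding $\sigma$ on $A$. We have $C(x')\le C(x^t)$ at $\sigma=0$, and $C(x')\to\infty$ as $\sigma\to\infty$. So we can choose $\sigma\ge0$ with $C(x')=C(x^t)$.

This trade is a bet on $A$ given $B$. The new prices $p'=p(x')$ therefore satisfy $p'(S')\le p^t(S')+\lambda$.

Let $\Gamma=\max G$. The vector $x'$ is zero on $S'$ and at most $-t$ on $\bar A\cap B$. Moving the mass $p'(\bar A\cap B)$ onto $S'$ would raise the objective in (1) by at least $t\,p'(\bar A\cap B)-\Gamma$. Since $p'$ is optimal, $p'(\bar A\cap B)\le\Gamma/t$. For each $n\in M$ we thus have

$$p'(v_n=a_n)\ \le\ 1-p'(A)\ \le\ p^t(S')+\lambda+\Gamma/t.$$

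Apply (5) at $x'$ to the belief $p^{S'}$, which is sure that $v_n=a_n$ for all $n\in M$:

$$\ell(S')+C(x^t)\ =\ D(p^{S'},x')\ \ge\ -m'b\,\ln\big(p^t(S')+\lambda+\Gamma/t\big).$$

Letting $t\to\infty$ and using (9) proves (14).

*Many steps.* Partition the same $S$ into nonempty cells $S_1,\dots,S_R$. We show that for any distribution $w$ on the cells,

$$\sum_rw_r\,\ell(S_r)\ \ge\ \ell(S)+cm'b\,\big[H(w)-\ln(1+\ln R)-\kappa_c\big].\tag{15}$$

Let $r_0=1$ and $r_{k+1}=\lceil r_k/y\rceil$, so that $r_k\le\sum_{j=0}^ky^{-j}\le y^{-k}/(1-y)$. We claim that any union $U$ of at least $r_k$ cells contains a cell whose $\ell$ is at least $\ell(U)+k\,cm'b\ln(1/y)$.

This is clear for $k=0$. If $U$ has at least $r_{k+1}$ cells, let $U'$ be the union of its $r_k$ cells of least $p^U$ probability. Then $p^U(U')\le y$. The variables in $M$ are constant on $U$, so (14) gives

$$\ell(U')-\ell(U)\ \ge\ -m'b\ln(y+\lambda)\ =\ cm'b\ln(1/y).$$

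The claim follows by induction.

Number the cells in increasing order of $\ell$. Apply the claim to $U=S_1\cup\dots\cup S_r$, with $k=\lfloor\ln((1-y)r)/\ln(1/y)\rfloor$. Since $\ell(U)\ge\ell(S)$, we obtain

$$\ell(S_r)\ \ge\ \ell(S)+cm'b\,(\ln r-\kappa_c).$$

If this $k$ is negative, then $\ln r<\kappa_c$ and the inequality holds trivially.

We finish with a standard step from the theory of one-to-one codes (see Alon & Orlitsky, 1994). Gibbs' inequality, applied to the distribution proportional to $1/r$, gives $\sum_rw_r\ln r\ge H(w)-\ln(1+\ln R)$. This proves (15).

*Part (a).* Let $S$ fix the first $m$ variables, let its cells be single outcomes, and let $w$ be $\pi$ conditioned on $S$. Average (15) over $S$ under $\pi$. The average of $H(w)$ is at least $H(\pi)-m\ln V$, and $\ell(S)\ge0$, which gives (a).

*Part (b).* Let $\mu=cm$. In (8) take $\beta=(1+\mu)b$ and $\gamma=\beta/c-\beta$, and let $T$ contain each variable with probability $\theta=\ln(1+\mu)/m$, which is less than one. Since $\beta\ge b$, the rule has event depth.

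To check (5) it suffices to consider $|M|=m$. The set $T$ misses $M$ with probability $(1-\theta)^m\le1/(1+\mu)$. When it meets $M$, the divergence $\mathrm{KL}_T$ is at least $\mathrm{KL}_n$ for a uniformly random $n\in T\cap M$. By symmetry this $n$ is uniform on $M$. The full divergence is also at least the average of $\mathrm{KL}_n$ over $M$. So by (3),

$$D(q,x)\ \ge\ (\beta+\gamma)\,\frac\mu{1+\mu}\cdot\frac1m\sum_{n\in M}\mathrm{KL}_n(q,p(x))\ =\ b\sum_{n\in M}\mathrm{KL}_n(q,p(x)).$$

By (3) and the subadditivity of entropy, the cost is at most $\beta H(\pi)+\gamma\theta\sum_nH_n(\pi)$. The stated bound follows from

$$\gamma\theta\ \le\ b\,(1+1/\mu)\ln(1+\mu)\ \le\ b\,(1+\ln(1+\mu)).$$

It remains to bound the leak. By (3), $D(q,x)$ lies between $\beta\,\mathrm{KL}(q,p(x))$ and $(\beta/c)\,\mathrm{KL}(q,p(x))$. Take any $B$ with nonempty complement, and let $Q(x)$ be the minimum of $D(q,x)$ over $q$ supported on $\bar B$. The minimum of $\mathrm{KL}(q,p)$ over such $q$ is $-\ln p(\bar B)$, so

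$$-\beta\ln p(x)(\bar B)\ \le\ Q(x)\ \le\ -(\beta/c)\ln p(x)(\bar B).$$

If $x'$ agrees with $x$ on $\bar B$ and $C(x')=C(x)$, then $Q(x')=Q(x)$ by (2). Hence $p(x')(\bar B)\le\big(p(x)(\bar B)\big)^c$, and the price of $\bar B$ rises by at most $\lambda_c$. Exchanging $x$ and $x'$ shows that it also falls by at most $\lambda_c$.

*Part (c).* The upper bound is (b). For the lower bound, reveal the variables in blocks of $j=\lceil\sqrt N\rceil$. After $k$ blocks, $kj$ variables are constant on each current cell. We can thus apply (15) to the next block, with $m'=\min(m,kj)$, $R=V^j$, and $H(w)=jh$. The bracket in (15) is then $(1-o(1))\,jh$, whatever the values of $m$ and $k$.

The first block, and any variables left over after the last full block, cannot lower $\ell$. Summing over the other blocks,

$$K(G)\ \ge\ (1-o(1))\,cbh\sum_{k=1}^{\lfloor N/j\rfloor-1}j\,\min(m,kj)\ \ge\ (1-o(1))\,cbh\,\Big(mN-\frac{m^2}2-2jm\Big).$$

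The last step compares the sum with the integral of $\min(m,t)$ over $0\le t\le N-2j$. Dividing by $bNh$ gives (c). QED.
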